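# Linear Incentives under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static moral hazard between a risk-neutral principal and agent who distrust their model of output and can make unrestricted transfers. Suppose both penalize alternative models by a smooth, strictly convex function of the Kantorovich (1-Wasserstein) distance, actions are ranked by stochastic dominance, and expected output is not too close to the lowest possible output. Then an optimal contract exists and every optimal contract is almost surely linear, whatever the shape of the noise or of the effort cost. When output ranges over the real line and the premium on a linear claim does not depend on the reference model, one inequality on the penalty is necessary and sufficient for linear contracts to be optimal in all ranked problems. Higher-order Wasserstein penalties violate it. In finite, strictly ranked problems with a quadratic penalty and a somewhat stronger condition on output, exact linearity survives an added relative-entropy concern up to an explicit threshold.

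## 1 Introduction

An employer and a worker share a statistical model of how effort moves output. Both suspect that it is wrong, and effort is hidden. Can their doubts make a linear contract optimal? Mudekereza (2026) shows that they can when effort is *observed*: parties with proportional variational preferences split output in fixed shares. With hidden actions and relative-entropy penalties, however, his optimal contract acquires a nonlinear term built from likelihood ratios. Pay then depends on the fine detail of the very model that the parties distrust.

We show that this conclusion turns on how misspecification is measured. Relative entropy charges for reweighting outputs and ignores how far apart they are. The Kantorovich distance charges for the average amount by which output is mispredicted. Under the second measure, every optimal contract is almost surely linear (Theorem 1). Actions must be ranked by first-order stochastic dominance, and output must have room to fall below its mean. We need no likelihood-ratio condition, no convexity of costs, and no first-order approach. The parties' concerns can be arbitrarily small.

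The reason is that each party's premium for misspecification depends on the steepest slope of the claim that party holds. The agent's steepest slope also limits his incentives. Once he has been compensated for it, using it at every output costs nothing more and strengthens his incentive against all worse actions at once. It also leaves the principal with the flattest possible residual claim.

With quadratic penalties and effort cost $\kappa a^2/2$, the optimal slope is
$$
\frac{1+\kappa\lambda_P}{1+\kappa(\lambda_A+\lambda_P)},
$$
where $\lambda_A$ and $\lambda_P$ measure the agent's and principal's concerns (Corollary 1). As $\kappa\to\infty$, this becomes Mudekereza's first-best share. As $\lambda_P\to0$, it becomes the formula of Holmström and Milgrom (1987), with $\lambda_A$ in place of risk aversion times variance. Here the formula comes from a one-shot problem with arbitrary noise.

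We then ask which concerns have this effect. Theorem 2 answers the question when output ranges over the real line and the premium on a linear claim is the same under every reference model. Linear contracts are optimal in all ranked problems if and only if the penalty satisfies one inequality. Roughly, it must be cheap to suspect that output is occasionally generated by a worse action. Among metric penalties, this forces agreement with the Kantorovich distance on ranked pairs (Corollary 2). If actions need not be ranked, it forces the parties to attach no penalty to any model with the right mean (Corollary 3).

Two results for finite output sets go outside this class of penalties. With at least three outputs, every smooth and strictly convex penalty makes linear contracts suboptimal in some ranked problem (Proposition 1). Yet linearity is not a knife-edge. With finitely many strictly ranked actions, a quadratic Kantorovich penalty, and enough room for output to fall, a bounded relative-entropy concern can be added and no likelihood-ratio term appears (Theorem 3).

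### 1.1 Related work

We take the two-sided variational framework from Mudekereza (2026), who builds on Maccheroni, Marinacci, and Rustichini (2006) and Hansen and Sargent (2001). His first-best rule has counterparts in Wilson (1968) and Barrieu and El Karoui (2005). He also shows that it bounds the second-best slope from below under relative entropy and monotone likelihood ratios. The same bound appears in Theorems 1 and 3.

Static Bayesian models generally give nonlinear contracts and may have no optimum (Mirrlees, 1999). The classical routes to linearity give the agent more control. He adjusts effort over time (Holmström and Milgrom, 1987), acts after seeing the noise (Edmans and Gabaix, 2011), or gambles (Diamond, 1998; Barron, Georgiadis, and Swinkels, 2020). Our agent may have only two actions.

Worst-case foundations assume that the principal does not know the action set (Carroll, 2015; Walton and Carroll, 2022) or the agent's beliefs (Rosenthal, 2025), or knows little beyond expected outputs (Dütting, Roughgarden, and Talgam-Cohen, 2019; Li and Wang, 2024; Zuo, 2026). Closest in spirit are Dumav and Khan (2018), whose maxmin parties use linear contracts to align their worst cases. In Theorem 1, the parties know all actions and costs, hold a full reference distribution for each action, and penalize every departure from it. To our knowledge, a necessary and sufficient condition on the penalty is also new.

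The link between Kantorovich ambiguity and Lipschitz constants is well known (Pflug, Pichler, and Wozabal, 2012; Mohajerin Esfahani and Kuhn, 2018; Blanchet and Murthy, 2019). Lemma 1 is the duality of Bartl, Drapeau, and Tangpi (2020, Theorem 2.4), reproved for our class of payoffs. That incentives push contracts against slope bounds is familiar from Innes (1990); here the bounds come from preferences. The penalty in Section 5 is a variant of the divergence of Dupuis and Mao (2022).

— *Outline.* Section 2 sets up the model. Section 3 establishes linearity, Section 4 characterizes the concerns behind it, and Section 5 adds relative entropy. Section 6 concludes. Proofs are in Appendix A.

## 2 Setup

Output lies in a closed set $\mathcal Y\subseteq\mathbb R$ with at least two points. A *model* is a Borel probability on $\mathcal Y$ with finite first moment. Write $\Delta$ for the set of models and $m(q)$ for the mean of $q$. A *payoff* is a Borel function on $\mathcal Y$ of at most linear growth. A contract $w$ is any payoff. It is *linear* if $w(y)=\alpha+\beta y$ with $\beta\ge0$.

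A *technology* is a nonempty set of actions $\mathcal A$, each with a reference model $q^a$ and a cost $c(a)$. Write $m_a=m(q^a)$, and assume that $\{(m_a,c(a)):a\in\mathcal A\}$ is compact. The technology is *ranked* if $q^a$ first-order stochastically dominates $q^b$ whenever $m_a>m_b$.

An *ambiguity index* is a map $\Gamma:\Delta\times\Delta\to[0,\infty]$ such that $\Gamma(q,q)=0$ and $\Gamma(\cdot,q)$ is convex and lower semicontinuous. The topology is the one generated by expectations of payoffs. A party with concern $\lambda>0$ values a payoff $x$ at
$$
\mathcal V_\lambda(q,x)=\inf_{p\in\Delta}\Big\{\mathbb E_p[x]+\frac1\lambda\Gamma(p,q)\Big\}.
$$
Minimizers are called *effective models*. Set $\mathcal V_0(q,x)=\mathbb E_q[x]$ and $\mathcal V=\mathcal V_1$, so that $\mathcal V_\lambda(q,x)=\mathcal V(q,\lambda x)/\lambda$ for $\lambda>0$. The *premium* on $x$ is
$$
R(q,x)=\mathbb E_q[x]-\mathcal V(q,x)\ge0 .
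$$

Let $V_A=\mathcal V_{\lambda_A}$ and $V_P=\mathcal V_{\lambda_P}$, where $\lambda_A,\lambda_P>0$ unless stated otherwise. Given an outside option $U_0$, the principal solves
$$
(\mathsf{MH})\qquad \max_{w,a}\ V_P(q^a,y-w)
$$
subject to
$$
V_A(q^a,w)-c(a)\ge U_0,\qquad V_A(q^a,w)-c(a)\ge V_A(q^b,w)-c(b)\quad\forall b\in\mathcal A .
$$
Adding a constant to $w$ transfers value one for one and preserves incentives. Hence participation binds, and the problem is to maximize the *surplus*
$$
S(w,a)=V_A(q^a,w)+V_P(q^a,y-w)-c(a)
$$
over incentive-compatible pairs.

## 3 Linear Contracts with Hidden Actions

The Kantorovich distance $W_1(p,q)$ is the least value of $\mathbb E|y-y'|$ over couplings of $p$ and $q$. Equivalently, it is the largest value of $\mathbb E_p[x]-\mathbb E_q[x]$ over 1-Lipschitz $x$. If $q$ dominates $p$, it equals $m(q)-m(p)$.

Call $h:[0,\infty)\to[0,\infty)$ *regular* if it is strictly convex and continuously differentiable, with $h(0)=h'(0)=0$ and $h'(r)\to\infty$ as $r\to\infty$. Its conjugate $\psi(\theta)=\max_{r\ge0}\{\theta r-h(r)\}$ satisfies $\psi'=(h')^{-1}$ on $[0,\infty)$. For $i\in\{A,P\}$ and $L\ge0$, define
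$$
\psi_i(L)=\frac{\psi(\lambda_iL)}{\lambda_i},\qquad 
\ell(L)=\psi_A(L)+\psi_P\big((1-L)_+\big),\qquad 
s=\frac{\lambda_P}{\lambda_A+\lambda_P}.
$$
The function $\ell$ is strictly convex and is minimized at the first-best share $s$.

**Theorem 1.** *Let $\Gamma=h(W_1)$ with $h$ regular. Suppose the technology is ranked and*
$$
m_a-\inf\mathcal Y\ \ge\ \psi'\big(\max\{\lambda_A,\lambda_P\}\big)\qquad\text{for all }a. \tag{1}
$$
*Then a linear contract solves $(\mathsf{MH})$. At every solution $(w,a)$, there are $\alpha\in\mathbb R$ and $\beta\in[s,1]$ such that $w(y)=\alpha+\beta y$ for $q^a$-almost every $y$. The maximal surplus is*
$$
\max\Big\{m_a-c(a)-\ell(\beta)\ :\ \beta\in[0,1],\ a\in\arg\max_{b}\,\{\beta m_b-c(b)\}\Big\}. \tag{2}
$$

Condition (1) says that the parties' pessimism about mean output is not cut off by the bottom of $\mathcal Y$. It is automatic if $\mathcal Y$ is unbounded below. With finitely many outputs and actions and full-support models, it holds whenever the concerns are small enough.

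Program (2) involves only means and costs. No other feature of the reference models affects the optimal linear contract.

**Corollary 1.** *In Theorem 1, let $h(r)=r^2/2$, $\mathcal A=[0,\bar a]$, $m_a=a$, and $c(a)=\kappa a^2/2$, where $\kappa>0$ and $\bar a\ge1/\kappa$. The optimal slope is*
$$
\beta^*=\frac{1+\kappa\lambda_P}{1+\kappa(\lambda_A+\lambda_P)} .
$$

The slope falls with the agent's distrust of the model and rises with the principal's. It does not depend on the variance of output, which accords with the weak evidence for a risk–incentive trade-off reviewed by Prendergast (2002).

## 4 Which Concerns Yield Linear Contracts?

### 4.1 A characterization

In Sections 4.1 and 4.2, let $\mathcal Y=\mathbb R$. Say that $\Gamma$ has *model-independent linear premia* if there is a finite function $\psi$, not identically zero, such that
$$
R(q,\theta y)=\psi(\theta)\qquad\text{for all }q\in\Delta,\ \theta\ge0 .
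$$
This is the counterpart of assuming that effort does not affect the variance in the Holmström–Milgrom model. It holds for $h(W_1)$ and for the higher-order Wasserstein penalties $W_k^k$, $k>1$. It fails for relative entropy. Given $\psi$, put
$$
h(r)=\sup_{\theta\ge0}\{\theta r-\psi(\theta)\}\in[0,\infty].
$$
This is the least penalty for lowering the mean by $r$, up to closure. It need not be regular.

We also allow any notion of a better action. A *ranking* is a relation $\succ$ on $\Delta$ with two properties: $q\succ q'$ implies $m(q)>m(q')$, and every $q$ is ranked above models with arbitrarily low means. A technology is *$\succ$-ranked* if $m_a>m_b$ implies $q^a\succ q^b$. Strict stochastic dominance gives the ranked technologies of Section 2. Ranking by translation covers additive noise, and ranking by means admits every technology.

**Theorem 2.** *Let $\mathcal Y=\mathbb R$, let $\Gamma$ have model-independent linear premia, and let $\succ$ be a ranking. The following are equivalent.*

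*(i) A linear contract solves $(\mathsf{MH})$ for every $\succ$-ranked technology and all $\lambda_A>0$, $\lambda_P\ge0$.*

*(ii) A linear contract solves $(\mathsf{MH})$ for every $\succ$-ranked technology with two actions, all $\lambda_A>0$, and $\lambda_P=0$.*

*(iii) For all $q\succ q'$, $p\in\Delta$, and $t\in(0,1)$,*
$$
\Gamma\big((1-t)q+tp,\ q\big)\ \le\ t\,\Gamma(p,q')+(1-t)\,h\Big(\frac{t\,[m(q)-m(q')]}{1-t}\Big). \tag{3}
$$

To read (3), take $p=q'$ and let $g=m(q)-m(q')$. The left side is the penalty for suspecting that, with probability $t$, output comes from the worse model. This suspicion lowers the mean by $tg$, so it costs at least $h(tg)$. For quadratic $h$, (3) says that it costs at most $h(tg)/(1-t)$. A small chance of the worse model is therefore among the cheapest ways to be pessimistic, and a contract cannot punish that model without the agent fearing the punishment himself. Allowing $p\ne q'$ accounts for his pessimism after deviating.

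The equivalence of (i) and (ii) is also informative. If linear contracts suffice for two actions and a principal who trusts the model, they suffice for any $\succ$-ranked technology and any degree of concern on her part.

### 4.2 Metric penalties and unranked actions

**Corollary 2.** *Let $\succ$ be strict first-order stochastic dominance. Let $\Gamma=h(d)$ be an ambiguity index, where $h$ is regular and $d$ is a metric, possibly taking the value $\infty$. Suppose $d(p,q)\ge|m(p)-m(q)|$, with equality for translates. If (i) holds, then*
$$
d(q,q')=m(q)-m(q')\quad\text{whenever }q\succ q', \tag{4}
$$
*and $d\le W_1$. Conversely, if (4) holds and each $d(\cdot,q)$ is convex, then (i) holds. In particular, (i) fails for $\Gamma=W_k^k$ for every $k>1$.*

Thus $W_1$ is the largest metric in this class that always yields linear contracts. Condition (3) also admits indices that are not metric. One example charges $h(m(q)-m(p))$ when $q$ dominates $p$ and rules out all other $p$.

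**Corollary 3.** *Let $\Gamma$ have model-independent linear premia. If a linear contract is optimal for every technology and all $\lambda_A>0$, $\lambda_P\ge0$, then $\Gamma(p,q)=0$ whenever $m(p)=m(q)$. Conversely, linear contracts are always optimal for $\Gamma(p,q)=h(|m(p)-m(q)|)$ with $h$ regular.*

Within this class, some restriction on the technology is unavoidable as soon as the parties penalize any model with the right mean.

### 4.3 Smooth indices

The next result does not assume model-independent premia.

**Proposition 1.** *Let $\mathcal Y$ be finite with $|\mathcal Y|\ge3$, and let $\Gamma$ vanish only on the diagonal. Suppose there is a full-support $q$ such that, for all small $\theta>0$, $R(q,\theta y)>0$ and the effective models in $\mathcal V(q,\theta y)$ form a set of dimension less than $|\mathcal Y|-2$. Then there are ranked two-action problems, with arbitrarily small $\lambda_A,\lambda_P>0$, in which no linear contract is optimal.*

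The hypothesis holds for every index that is strictly convex in $p$ and differentiable at $p=q$, including relative entropy and the squared Hellinger distance. Strict convexity gives a single effective model, and differentiability gives a positive premium. The nonlinearity found by Mudekereza (2026) therefore extends to all such indices. The Kantorovich index escapes because it gives the same penalty to all downward shifts with the same mean.

## 5 Adding Relative Entropy

Suppose the parties worry both that outputs are wrongly weighted and that they are wrongly located. Let $\mathcal Y=\{y_0<\dots<y_n\}$ and $K=y_n-y_0$, and define
$$
\Gamma_\varepsilon(p,q)=\min_{p'\in\Delta}\Big\{\frac12W_1(p,p')^2+\frac1\varepsilon D_{\mathrm{KL}}(p'\|q)\Big\}.
$$
The parameter $\varepsilon>0$ measures the entropic concern.

Let there be finitely many actions, at least two, with full-support models and distribution functions $F_a$. Say that $b$ is *below* $a$ if $F_b(y_k)>F_a(y_k)$ for all $k<n$. The technology is *strictly ranked* if, of any two distinct actions, one is below the other. Put
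$$
\gamma=\min_{b\text{ below }a}\ \min_{k<n}\ \frac{F_b(y_k)-F_a(y_k)}{\|q^a-q^b\|_1}\in(0,\tfrac12].
$$
Because of the normalization, $\gamma$ need not be small when actions are close together.

**Theorem 3.** *Suppose the technology is strictly ranked and $m_a-y_0\ge2\max\{\lambda_A,\lambda_P\}$ for all $a$. Let $\Gamma=\Gamma_\varepsilon$ with*
$$
0<\varepsilon\le\frac{\gamma}{3K^2}.
$$
*Then, for every cost function, $(\mathsf{MH})$ has a solution, and every optimal contract is linear with slope in $[s,1]$.*

Bending the contract toward likelihood ratios can save an entropic premium of order $\varepsilon$ times the size of the bend. Keeping incentives intact then requires a higher maximal slope, whose cost is of first order in the bend. Below the threshold, the cost exceeds the saving. We do not claim that the threshold is sharp.

## 6 Conclusion

Concern about misspecification can make linear contracts optimal even when actions are hidden. Whether it does depends on which errors the parties find plausible. On the real line and with model-independent linear premia, inequality (3) is the exact requirement, and the Kantorovich penalty meets it for stochastic dominance.

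All our results assume risk neutrality and unrestricted transfers. For indices whose linear premia vary with the model, Proposition 1 and Theorem 3 give a negative and a positive result, but not a full characterization.

## A Appendix: Proofs

### A.1 Preliminaries

For a payoff $x$ and $L\ge0$, let $x^L(y)=\inf_{z\in\mathcal Y}\{x(z)+L|y-z|\}$. Either $x^L\equiv-\infty$, or $x^L$ is $L$-Lipschitz. In both cases $x^L\le x$.

**Lemma 1.** *If $\Gamma=h(W_1)$ with $h$ regular and $\lambda>0$, then $\mathcal V_\lambda(q,x)$ is finite and*
$$
\mathcal V_\lambda(q,x)=\max_{L\ge0}\big\{\mathbb E_q[x^L]-\psi(\lambda L)/\lambda\big\}.
$$

*Proof.* Let $U(L)=\inf_p\{\mathbb E_p[x]+LW_1(p,q)\}$. The properties of $x^L$ give $U(L)\ge\mathbb E_q[x^L]$.

For the reverse inequality, an infimum of continuous functions on $\mathcal Y$ equals the infimum of a countable subfamily. So $x^L=\inf_k\{x(z_k)+L|\cdot-z_k|\}$ for some sequence $(z_k)$. Move each $y$ to the first point of $\{y,z_1,\dots,z_j\}$ that minimizes $x(z)+L|y-z|$, and call the minimum $x_j(y)$. The resulting model shows that $U(L)\le\mathbb E_q[x_j]$. Since $x_j\downarrow x^L$, we get $U(L)=\mathbb E_q[x^L]$.

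Next, $f(r)=\inf\{\mathbb E_p[x]:W_1(p,q)\le r\}$ is convex and nonincreasing. It is bounded below by an affine function because $x$ has linear growth. We have
$$
\mathcal V_\lambda(q,x)=\inf_{r\ge0}\{f(r)+h(r)/\lambda\},\qquad U(L)=\inf_{r\ge0}\{f(r)+Lr\}.
$$
The inequality $h(r)\ge\lambda Lr-\psi(\lambda L)$ gives $\mathcal V_\lambda(q,x)\ge U(L)-\psi(\lambda L)/\lambda$ for every $L$.

Replace $f(0)$ by $f(0+)$, which changes neither infimum. The first is then attained at some $r^*$. For $L=h'(r^*)/\lambda$, the two convex objectives have the same one-sided derivatives at $r^*$, so $r^*$ attains the second as well. Equality holds for this $L$. ∎

**Lemma 2.** *Let $L\ge0$, and suppose $c(a)-c(b)\le L(m_a-m_b)$ whenever $m_b<m_a$. For every $\beta\in[\min\{L,1\},1]$, some maximizer $b$ of $\beta m_b-c(b)$ satisfies $m_b-c(b)\ge m_a-c(a)$.*

*Proof.* Maximizers exist by compactness, and the case $\beta=1$ is immediate. Otherwise $\beta\ge L$, so $a$ does at least as well as every action with a lower mean. Hence some maximizer $b$ has $m_b\ge m_a$. Add $(1-\beta)m_b\ge(1-\beta)m_a$ to $\beta m_b-c(b)\ge\beta m_a-c(a)$. ∎

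**Lemma 3.** *Suppose linear payoffs have finite values. Let $g=m(q)-m(q')>0$, let $\mathcal V(q,x)$ be finite, and let $k\le\mathcal V(q,x)-\mathcal V(q',x)$ be real. Suppose there is $\rho>R(q,x)$ such that, for $\theta\ge0$,*
$$
\mathcal V(q,\theta y)-\mathcal V(q',\theta y)\ge k\quad\Longrightarrow\quad R(q,\theta y)\ge\rho .
$$
*Take $\lambda_P=0$ and any $\lambda_A>0$ with $\lambda_Ag>k+R(q,x)$. In the problem with models $q,q'$ and respective costs $k/\lambda_A,0$, the contract $x/\lambda_A$ yields a surplus strictly above the supremum over linear contracts.*

*Proof.* The contract $x/\lambda_A$ implements the first action with surplus $m(q)-[k+R(q,x)]/\lambda_A>m(q')$. A linear contract with slope $\theta/\lambda_A$ that implements this action yields at most $m(q)-(k+\rho)/\lambda_A$. Any contract that implements the second action yields at most $m(q')$. ∎

### A.2 Proofs for Section 3

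**Proof of Theorem 1.**

*Step 1: linear claims.* We show that, for $\beta\in[0,1]$ and $i\in\{A,P\}$,
$$
V_i(q^a,\beta y)=\beta m_a-\psi_i(\beta). \tag{5}
$$
The inequality "$\ge$" follows from Lemma 1 with $L=\beta$. For "$\le$", let $r=\psi'(\lambda_i\beta)$. By (1), some $z\in\mathcal Y$ has $\mathbb E_{q^a}[(y-z)_+]\ge r$. A suitable mixture $p$ of $q^a$ and the law of $\min\{y,z\}$ is dominated by $q^a$ and has mean $m_a-r$. Then $W_1(p,q^a)=r$, and $p$ attains the right side of (5).

Thus (2) is the best surplus from linear contracts with slopes in $[0,1]$. It is attained because the feasible triples $(\beta,m_a,c(a))$ form a nonempty compact set.

*Step 2: incentives.* Let $(w,a)$ be incentive compatible. Take maximizers $L_A,L_P$ in Lemma 1 for the two parties at $q^a$, and put
$$
u=w^{L_A},\qquad v=(y-w)^{L_P},\qquad e=y-u-v\ge0 .
$$
For every action $b$, Lemma 1 gives $V_A(q^b,w)\ge\mathbb E_{q^b}[u]-\psi_A(L_A)$, with equality at $b=a$. Hence, if $m_b<m_a$,
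$$
c(a)-c(b)\le\mathbb E_{q^a}[u]-\mathbb E_{q^b}[u]\le L_AW_1(q^a,q^b)=L_A(m_a-m_b). \tag{6}
$$

*Step 3: the loss from misspecification.* We have $S(w,a)=m_a-c(a)-\Lambda$, where
$$
\Lambda=\mathbb E_{q^a}[e]+\psi_A(L_A)+\psi_P(L_P).
$$
We claim that $\Lambda\ge\ell(L_A)$, with equality only if $L_P=(1-L_A)_+$ and $e=0$ almost surely. This is clear when $L_P\ge(1-L_A)_+$, since $\psi_P$ is strictly increasing.

Otherwise $\sigma=1-L_A-L_P>0$. For outputs $y>z$, the Lipschitz bounds give $e(y)\ge e(z)+\sigma(y-z)\ge\sigma(y-z)$. So $\mathcal Y$ is bounded below, and (1) gives
$$
\mathbb E_{q^a}[e]\ge\sigma(m_a-\min\mathcal Y)\ge\sigma\psi'(\lambda_P)>\psi_P(1-L_A)-\psi_P(L_P).
$$
This proves the claim.

*Step 4: replacement.* Let $\beta$ be the point of $[s,1]$ nearest to $L_A$. Then $\ell(\beta)\le\ell(L_A)$, strictly unless $\beta=L_A$. By (5), (6), and Lemma 2, the contract $\beta y$ implements an action $b$ with
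$$
S(\beta y,b)\ge m_a-c(a)-\ell(\beta)\ge S(w,a).
$$
So a linear contract is optimal, and the maximal surplus is (2).

If $(w,a)$ is optimal, equality holds throughout. Then $L_A=\beta$, $L_P=1-\beta$, and the set $\{e=0\}$ has $q^a$-probability one. On this set, $u\le w\le y-v=u$. There $w$ is $\beta$-Lipschitz and $y-w$ is $(1-\beta)$-Lipschitz. For $y>z$ in the set, the first property gives $w(y)-w(z)\le\beta(y-z)$ and the second gives the reverse inequality. Hence $w-\beta y$ is constant on it. ∎

**Proof of Corollary 1.** A slope $\beta\in[0,1]$ induces $a=\beta/\kappa$. The objective in (2) becomes
$$
\frac{\beta}{\kappa}-\frac{\beta^2}{2\kappa}-\frac{\lambda_A\beta^2}{2}-\frac{\lambda_P(1-\beta)^2}{2},
$$
which is strictly concave and stationary at $\beta^*\in(0,1)$. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** The function $\psi(\theta)=\sup_p\{\theta[m(q)-m(p)]-\Gamma(p,q)\}$ is convex and nonnegative, with $\psi(0)=0$. Being finite and not identically zero, it is continuous, nondecreasing, and unbounded. It has a nonnegative subgradient at every $\theta\ge0$, and a positive one somewhere. Hence $\psi(\theta)=\sup_{r\ge0}\{\theta r-h(r)\}$, and $h$ is finite at some $r>0$.

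When $\mathcal V(q,x)$ is finite, let $\theta(q,x)$ be the largest $\theta\ge0$ with $\psi(\theta)=R(q,x)$. Consider the property
$$
\mathcal V(q,x)-\mathcal V(q',x)\le\theta(q,x)\,[m(q)-m(q')]
\quad\text{whenever }q\succ q'\text{ and }\mathcal V(q,x)>-\infty . \tag{7}
$$
We prove (iii) ⇔ (7), (7) ⇒ (i), and (ii) ⇒ (7). The implication (i) ⇒ (ii) is immediate.

*Step 1: (iii) is equivalent to (7).* Fix $q\succ q'$, and let $g=m(q)-m(q')$ and $r=tg/(1-t)$. As $t$ ranges over $(0,1)$, $r$ ranges over $(0,\infty)$. Only values with $h(r)<\infty$ matter in (3). For each such value, (3) holds for all $p$ if and only if
$$
\mathcal V(q,x)\le(1-t)\big(\mathbb E_q[x]+h(r)\big)+t\,\mathcal V(q',x)\qquad\text{for all payoffs }x. \tag{8}
$$
To get (8) from (3), evaluate the objective defining $\mathcal V(q,x)$ at $(1-t)q+tp$ and take the infimum over $p$. Conversely, (8) gives
$$
\mathcal V(q,x)-\mathbb E_{(1-t)q+tp}[x]\le(1-t)h(r)+t\,\Gamma(p,q').
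$$
By the Fenchel–Moreau theorem, the supremum of the left side over $x$ is $\Gamma((1-t)q+tp,q)$.

If $\mathcal V(q,x)=-\infty$, neither (7) nor (8) restricts $x$. If only $\mathcal V(q',x)=-\infty$, both fail. Otherwise let $\xi=[\mathcal V(q,x)-\mathcal V(q',x)]/g$. Then (8) reads $\xi r-h(r)\le R(q,x)$. This holds for all $r>0$ exactly when $\xi\le0$ or $\psi(\xi)\le R(q,x)$, that is, when $\xi\le\theta(q,x)$.

*Step 2: (7) implies (i).* Formula (5) now holds by assumption, so a best linear contract with slope in $[0,1]$ exists as before. Let $(w,a)$ be incentive compatible with finite surplus, and first suppose $\lambda_P>0$. Put
$$
L_A=\frac{\theta(q^a,\lambda_Aw)}{\lambda_A},\qquad L_P=\frac{\theta(q^a,\lambda_P(y-w))}{\lambda_P}.
$$
Then $S(w,a)=m_a-c(a)-\psi_A(L_A)-\psi_P(L_P)$. Whenever $q^a\succ q'$, (7) gives
$$
\begin{aligned}
V_A(q^a,w)&\le V_A(q',w)+L_A[m_a-m(q')],\\
V_P(q^a,y-w)&\le V_P(q',y-w)+L_P[m_a-m(q')].
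\end{aligned}
$$
The two values at $q'$ sum to at most $m(q')$. Therefore
$$
S(w,a)+c(a)\le m(q')+(L_A+L_P)[m_a-m(q')].
$$
Letting $m(q')\to-\infty$ shows that $L_A+L_P\ge1$.

The agent's inequality and incentive compatibility give the hypothesis of Lemma 2 with $L=L_A$. Take $\beta=\min\{L_A,1\}$. Since $\beta\le L_A$ and $1-\beta\le L_P$, the contract $\beta y$ and the action from Lemma 2 yield at least $S(w,a)$. When $\lambda_P=0$, the same argument applies with $\psi_P\equiv0$, and $L_P$ is not needed.

*Step 3: (ii) implies (7).* Suppose (7) fails at $q\succ q'$ and $x$. Choose $\theta_1>\theta(q,x)$ with $\theta_1g\le\mathcal V(q,x)-\mathcal V(q',x)$. Since $\mathcal V(q,\theta y)-\mathcal V(q',\theta y)=\theta g$, Lemma 3 applies with $k=\theta_1g$ and $\rho=\psi(\theta_1)>R(q,x)$. This contradicts (ii). ∎

**Proof of Corollary 2.** The assumptions on $d$ give model-independent linear premia, with $\psi$ the conjugate of $h$. So the function $h$ in (3) is the given one.

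Assume (i). Fix $q\succ q'$ with mean gap $g$, and let $q_\tau=(1-\tau)q+\tau q'$. For $0\le\tau<\tau'<1$, apply (3) to $q_\tau\succ q'$ with $p=q'$ and $t=(\tau'-\tau)/(1-\tau)$. Since $h$ is strictly increasing,
$$
d(q_{\tau'},q_\tau)\le g\,(\tau'-\tau)\,\frac{1-\tau}{1-\tau'} .
$$
Summing over increasingly fine partitions of $[0,\tau]$ gives $d(q_\tau,q)\le\tau g$ for every $\tau<1$. Lower semicontinuity of $\Gamma(\cdot,q)$ then gives $d(q',q)\le g$, which proves (4).

For arbitrary $p$ and $q$, apply the triangle inequality through the model with distribution function $\max\{F_p,F_q\}$. By (4), $d(p,q)\le\int|F_p-F_q|=W_1(p,q)$.

Conversely, convexity of $d(\cdot,q)$ and (4) give
$$
d((1-t)q+tp,q)\le t\,d(p,q)\le t\,d(p,q')+(1-t)\frac{tg}{1-t}.
$$
Applying the convex increasing function $h$ yields (3).

Finally, $W_k(\delta_1,\frac12\delta_0+\frac12\delta_1)=2^{-1/k}>\frac12$ for $k>1$, which violates (4). ∎

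**Proof of Corollary 3.** Rank models by their means, so that (3) holds. Let $m(p)=m(q)$, fix $z<m(q)$, and put $q'=(1-\eta)p+\eta\delta_z$ for $\eta\in(0,1)$. Then (3) gives
$$
\Gamma((1-t)q+tq',q)\le h\Big(\frac{t\eta\,[m(q)-z]}{1-t}\Big).
$$
The right side tends to zero with $\eta$, because $h$ is convex, vanishes at zero, and is finite at some positive point. Let $\eta\to0$ and then $t\to1$. Lower semicontinuity gives $\Gamma(p,q)=0$.

For the converse, the verification of (3) in the preceding proof applies to the pseudometric $|m(p)-m(q)|$. ∎

**Proof of Proposition 1.** Write $\mathcal Y=\{y_0<\dots<y_n\}$. For $j=1,\dots,n$, obtain $q_j$ from $q$ by moving half of the mass at $y_j$ to $y_0$. Then $q$ dominates $q_j$, the gap $g_j=m(q)-m(q_j)$ is positive, and the vectors $q-q_j$ are linearly independent.

Let $\Pi(\tilde q,\theta)$ be the set of effective models in $\mathcal V(\tilde q,\theta y)$. It is nonempty, compact, and convex. Its elements satisfy $\Gamma(p,\tilde q)\le\theta(y_n-y_0)$, so by lower semicontinuity it shrinks to $\tilde q$ as $\theta\to0$. Hence there is $\bar\theta>0$ such that, on $(0,\bar\theta]$, the hypothesis on $q$ holds and:

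- The function $I_j(\theta)=\mathcal V(q,\theta y)-\mathcal V(q_j,\theta y)$ is strictly increasing. Indeed, it is Lipschitz, and its derivative is almost everywhere a difference of effective means, which is close to $g_j$.
- The vectors $q-p_j$ are linearly independent for any choice of $p_j\in\Pi(q_j,\theta)$.
- $R(q_j,\theta y)<\theta g_j$.

Fix $\theta\in(0,\bar\theta)$ and such models $p_j$, and write $\Pi=\Pi(q,\theta)$. The premium is positive, so $q\notin\Pi$. If every segment $[q,p_j]$ met $\Pi$, then $\Pi$ would contain $n$ affinely independent points. Its dimension would be at least $n-1=|\mathcal Y|-2$, contrary to the hypothesis. So some segment $[q,p_j]$ misses $\Pi$, and strict separation gives a payoff $f$ with
$$
\min_{p\in\Pi}\mathbb E_p[f]>\max\{\mathbb E_q[f],\mathbb E_{p_j}[f]\}.
$$

Let $x=\theta y+\eta f$ with $\eta>0$. The superdifferential of $\mathcal V(q,\cdot)$ at $\theta y$ is $\Pi$, so
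$$
\mathcal V(q,x)=\mathcal V(q,\theta y)+\eta\min_{p\in\Pi}\mathbb E_p[f]+o(\eta).
$$
Also $\mathcal V(q_j,x)\le\mathcal V(q_j,\theta y)+\eta\,\mathbb E_{p_j}[f]$. For small $\eta$, it follows that $\mathcal V(q,x)-\mathcal V(q_j,x)>I_j(\theta)$ and $R(q,x)<R(q,\theta y)$.

Set $k=I_j(\theta)$ and $\rho=R(q,\theta y)$. Any $\theta'\ge0$ with $I_j(\theta')\ge k$ satisfies $\theta'\ge\theta$, and hence $R(q,\theta'y)\ge\rho$. Moreover, $k+\rho=\theta g_j+R(q_j,\theta y)<2\theta g_j$. So Lemma 3 applies with $\lambda_A=2\theta$, which can be arbitrarily small.

The strict advantage of $x/\lambda_A$ persists for small $\lambda_P>0$. Its surplus is continuous at $\lambda_P=0$, because the principal's effective models converge to $q$. The surplus from any linear contract can only fall. ∎

### A.4 Proof for Section 5

**Proof of Theorem 3.** Here $\psi_i(L)=\lambda_iL^2/2$. Put $\lambda=\max\{\lambda_A,\lambda_P\}$, and note that $\lambda\le K/2$ and $\varepsilon K^2\le\gamma/3\le1/6$. Define
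$$
\Phi_i(q,x)=-\frac1{\varepsilon\lambda_i}\log\mathbb E_q[e^{-\varepsilon\lambda_ix}]
=\min_{p'}\Big\{\mathbb E_{p'}[x]+\frac{D_{\mathrm{KL}}(p'\|q)}{\varepsilon\lambda_i}\Big\}.
$$
For full-support $q$, this is concave in $x$, strictly so except along constants. Its gradient is the model $T_i(q,x)\propto q\,e^{-\varepsilon\lambda_ix}$.

Apply Lemma 1 at each $p'$. The resulting objective is continuous, convex in $p'$, and concave in $L$, and $L$ may be restricted to $[0,\operatorname{Lip}x]$. The minimax theorem gives
$$
V_i(q,x)=\max_{L\ge0}\{\Phi_i(q,x^L)-\psi_i(L)\}. \tag{9}
$$

*Step 1: linear claims.* Consider the models proportional to $q^ae^{-\tau y}$. As $\tau$ increases, the mean falls at rate $\operatorname{Var}(y)\le K^2/4$. The distribution function at $y_k$ rises at rate $-\operatorname{Cov}(\mathbf 1_{y\le y_k},y)\in[0,K/4]$. In particular,
$$
m\big(T_i(q^a,\beta y)\big)\ge m_a-\varepsilon\lambda K^2/4\ge y_0+\lambda\qquad\text{for }\beta\in[0,1]. \tag{10}
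$$
For $L\le\beta\le1$, we have $(\beta y)^L=\beta y_0+L(y-y_0)$, so by (10) the objective in (9) is nondecreasing in $L$. For $L\ge\beta$, it is decreasing. Thus $V_i(q^a,\beta y)=\Phi_i(q^a,\beta y)-\psi_i(\beta)$.

*Step 2: a bound on slopes.* It suffices to consider incentive-compatible pairs $(w,a)$ that do at least as well as the contract $y$ with a best response. Such a pair has $S(w,a)\ge V_A(q^a,y)-c(a)\ge y_0-c(a)$.

Define $L_A,L_P,u,v,e$ as in the proof of Theorem 1, now using (9). Since $\Phi_i(q,x)\le\mathbb E_q[x]$, we have $S(w,a)\le y_n-c(a)-\lambda_AL_A^2/2$. Hence $(\lambda_AL_A)^2\le2K\lambda_A\le K^2$. So $L_A\le\bar L:=K/\lambda_A$, and also $\bar L\ge2$.

*Step 3: incentives.* Fix $b$ below $a$. Let $N=\|q^a-q^b\|_1$ and $J(x)=\Phi_A(q^a,x)-\Phi_A(q^b,x)$. As in (6), incentive compatibility gives $c(a)-c(b)\le J(u)$.

View $J$ as a function of the increments $x_k=x(y_k)-x(y_{k-1})$. With $B=\{y\le y_{k-1}\}$,
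$$
\frac{\partial J}{\partial x_k}=T_A(q^b,x)(B)-T_A(q^a,x)(B).
$$
Suppose $x$ is $\bar L$-Lipschitz, so that $\varepsilon\lambda_Ax$ has oscillation at most $\gamma/3$. Let $q_t=(1-t)q^a+tq^b$, and let $\rho_t$ be the density of $T_A(q_t,x)$ with respect to $q_t$. Then $|\rho_t-1|\le e^{\gamma/3}-1\le\gamma/2$, and
$$
\frac{d}{dt}T_A(q_t,x)(B)=\sum_y(q^b-q^a)(y)\,\rho_t(y)\,\big[\mathbf 1_B(y)-T_A(q_t,x)(B)\big].
$$
Replacing $\rho_t$ by $1$ changes the sum by at most $\gamma N/2$ and turns it into $(q^b-q^a)(B)\in[\gamma N,N/2]$. Integrating over $t$ gives
$$
\gamma N/2\le\partial J/\partial x_k\le N. \tag{11}
$$

Put
$$
D=\sum_{k=1}^n\big[L_A(y_k-y_{k-1})-u_k\big],\qquad \beta_0=L_A-\frac{\gamma D}{2K}.
$$
Every term of $D$ is nonnegative, so (11) gives $J(u)\le J(L_Ay)-\gamma ND/2$. It also shows that $J(\beta y)$ increases on $[0,\bar L]$ at a rate of at most $NK$. Therefore
$$
c(a)-c(b)\le J(\beta y)\qquad\text{for all }\beta\in[0,\bar L]\text{ with }\beta\ge\beta_0. \tag{12}
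$$
The number $\beta_0$ does not depend on $b$.

*Step 4: values.* Let $\beta$ be the point of $[s,1]$ nearest to $\beta_0$. Put $\pi_A=T_A(q^a,\beta y)$, $\pi_P=T_P(q^a,(1-\beta)y)$, and
$$
X=\mathbb E_{\pi_A}[u-\beta y]-\mathbb E_{\pi_P}[u-\beta y].
$$
Concavity gives
$$
\Phi_A(q^a,u)+\Phi_P(q^a,v)\le\Phi_A(q^a,\beta y)+\Phi_P(q^a,(1-\beta)y)+X-\mathbb E_{\pi_P}[e]. \tag{13}
$$
By (10), Step 3 of the proof of Theorem 1 applies with $\pi_P$ in place of $q^a$. It gives $\mathbb E_{\pi_P}[e]+\psi_A(L_A)+\psi_P(L_P)\ge\ell(L_A)$.

We next show that $X\le\ell(L_A)-\ell(\beta)$. If $\beta=s$, then $\pi_A=\pi_P$, so $X=0$, and $s$ minimizes $\ell$. If $\beta>s$, then $\beta\le\beta_0\le L_A$ and $\ell'(\beta)=\lambda_A\beta-\lambda_P(1-\beta)>0$. The tilting parameters of $\pi_A$ and $\pi_P$ differ by $\varepsilon\ell'(\beta)$, so $0\le F_{\pi_A}-F_{\pi_P}\le\varepsilon\ell'(\beta)K/4$ by Step 1. Summation by parts yields
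$$
\begin{aligned}
X&=\sum_{k=1}^n\big[\beta(y_k-y_{k-1})-u_k\big]\,(F_{\pi_A}-F_{\pi_P})(y_{k-1})\\
&\le\frac{\varepsilon\ell'(\beta)KD}{4}\le\ell'(\beta)\frac{\gamma D}{2K}\le\ell'(\beta)(L_A-\beta)\le\ell(L_A)-\ell(\beta).
\end{aligned}
$$
Combining these bounds,
$$
V_A(q^a,w)+V_P(q^a,y-w)\le V_A(q^a,\beta y)+V_P(q^a,(1-\beta)y). \tag{14}
$$

*Step 5: replacement.* If $\beta<1$, then $\beta\ge\beta_0$. By (12), the agent has a best response to $\beta y$ that equals or dominates $a$. Switching to it weakly raises his payoff. It also weakly raises the principal's, because $\Phi_P(q,(1-\beta)y)$ respects stochastic dominance. If $\beta=1$, her value is zero under every action, so any best response will do. In either case, (14) shows that $\beta y$ yields at least $S(w,a)$. A best linear contract with slope in $[s,1]$ exists by compactness, and it therefore solves $(\mathsf{MH})$.

If $(w,a)$ is optimal, then (14), and hence (13), is an equality. Strict concavity makes $u-\beta y$ and $v-(1-\beta)y$ constant. So $e$ is constant, $L_A\ge\beta$, and $L_P\ge1-\beta$. The right side of (14) then exceeds the left by at least $e$, which forces $e=0$. Thus $w=u$ is linear with slope $\beta$. ∎
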